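\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{On the Approximability of Planar Time Disjoint Walks,\\ With and Without Stops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time Disjoint Walks (TDW) is a model of collision-free vehicle routing due to Bayen, Goodman and Vinitsky. Each of \(k\) trips in a digraph with positive integer arc lengths must be given a walk and a departure time, so that no two trips are at the same vertex at the same time. A trip may not stop once it has departed. We show that in planar networks the approximability of the problem hinges on this last rule.

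Without stops, min-sum and min-max TDW cannot be approximated within \(k^{1/4-\epsilon}\) unless P \(=\) NP, even on planar DAGs of maximum degree three. If each trip may stop \emph{once}, leaving the network while it waits, then both objectives have an \(O(\log^{10}k)\)-approximation on planar DAGs. With seven stops per trip, the same ratio is achieved on all planar digraphs. Both guarantees hold against the best schedule with \emph{unlimited} stops.

The algorithm rests on a theorem about directed curves in the plane. After uncrossing, a \(1/\mathrm{polylog}\) fraction of any family of curves can be rerouted so that each follows four consecutive paths, drawn from four families of disjoint paths. Two families are enough if no two curves cross twice.
\end{abstract}

\section{Introduction}
\subsection{Related work}
Bayen, Goodman and Vinitsky~\cite{BGV} introduced Time Disjoint Walks to model a fleet of autonomous vehicles on an otherwise empty road network. They proved that the min-sum problem is APX-hard on DAGs of maximum degree three. They also showed that a greedy algorithm has ratio \(\Theta(k/\log k)\) on bounded-degree DAGs and \(\Theta(k)\) in general, and conjectured that the former is nearly optimal. Related problems on temporal graphs are studied in~\cite{KMMNZ}.

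The application raises two questions that these bounds do not address. Road networks are close to planar: does this help? And a vehicle can occasionally pull over: how much of the difficulty comes from forbidding it to do so?

The two extremes of waiting are familiar from packet routing. If packets may wait at every vertex, then paths of congestion \(C\) and dilation \(D\) can be scheduled in \(O(C+D)\) steps~\cite{LMR}, and paths can be chosen so as to approximate the makespan within a constant factor~\cite{ST}. If packets may never wait and their paths are prescribed, Busch, Magdon-Ismail, Mavronicolas and Spirakis~\cite{BMMS} derive inapproximability from graph coloring. They also give instances in which every fast schedule needs a large amount of buffering.

Planarity has mostly been studied for Disjoint Paths. Chalermsook, Laekhanukit and Nanongkai~\cite{CLN} proved \(n^{1/2-\epsilon}\)-hardness on \(n\)-vertex DAGs, using a grid with non-planar bypasses. For undirected planar graphs, Chuzhoy, Kim and Nimavat~\cite{CKN} proved hardness that is almost polynomial. If a constant number of paths may share a vertex, there are polylogarithmic approximations for undirected planar graphs~\cite{CKS} and for planar digraphs with symmetric demands~\cite{CEP}, but the integrality gap in general digraphs remains polynomial~\cite{CGKT}. A bound on congestion does not by itself bound the number of stops, since a path may still meet many others and have to yield to them at many different places.

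\subsection{Contributions}
We answer both questions, for the min-sum and the min-max objective.
\begin{itemize}
\item \emph{Planarity alone does not make TDW well approximable.} Unless P \(=\) NP, TDW has no \(k^{1/4-\epsilon}\)-approximation on planar DAGs of maximum degree three (Theorem~\ref{thm:hard}).

\item \emph{On planar DAGs, one stop per trip is nearly as good as unlimited waiting.} We compute in polynomial time a one-stop schedule whose cost is within \(O(\log^{10}k)\) of the best schedule with any number of stops (Theorem~\ref{thm:alg}). On this class, the boundary between polynomial and polylogarithmic ratios therefore lies exactly between zero stops and one.

\item \emph{On all planar digraphs, seven stops per trip give the same guarantee} (Theorem~\ref{thm:alg}). Degrees, arc lengths and the positions of the terminals are unrestricted.
\end{itemize}

Several ideas come from earlier work. Our reduction adapts the half-grid construction of Ma and Wang~\cite{MW} and the graph-product analysis of~\cite{CLN}. What is new is that time offsets replace the bypasses, together with a counting argument for the turns that this makes possible. Our algorithm follows the general plan of~\cite{CKS,CEP}, which is to decompose the instance and route through a grid-like crossbar. We decompose by how densely the paths intersect, rather than by well-linkedness, and our crossbar only permits transfers in one direction. The search for structured subcurves in a dense family of curves is inspired by Fox and Pach~\cite{FP12}.

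Section~\ref{sec:model} defines the problem, and Section~\ref{sec:prelim} collects the tools we cite. Section~\ref{sec:hard} proves the hardness result. Section~\ref{sec:curves} proves the theorem on curves, and Section~\ref{sec:alg} turns it into an algorithm. Section~\ref{sec:concl} lists open problems.

\section{Time Disjoint Walks with stops}\label{sec:model}
We write \([n]=\{1,\dots,n\}\), and \(\log x\) means \(\max(1,\log_2x)\). An instance consists of a digraph \(G=(V,E)\), lengths \(\lambda:E\to\mathbb Z_{\ge1}\) given in binary, and demands \((s_1,t_1),\dots,(s_k,t_k)\) on distinct vertices, with each \(t_i\) reachable from \(s_i\).

A \emph{leg} is a walk \((w_1,\dots,w_l)\) together with a departure time \(d\in\mathbb Z_{\ge0}\). It occupies \(w_j\) at time \(d+\sum_{h<j}\lambda(w_h,w_{h+1})\). Two legs \emph{collide} if they occupy the same vertex at the same time.

\begin{definition}[TDW with \(r\) stops]
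A \emph{trip} for demand \(i\) is a sequence of at most \(r+1\) legs leading from \(s_i\) to \(t_i\). Each leg after the first starts at the vertex where the previous one ended, no earlier than it ended. A \emph{schedule} consists of one trip per demand, such that legs of different trips never collide. Its cost is the sum (\emph{min-sum}) or the maximum (\emph{min-max}) of the times at which the trips finish. We write \(\OPT_r\) for the least cost, and \(\OPT_\infty\) for the least cost with any number of stops.
\end{definition}

The case \(r=0\) is the problem of~\cite{BGV}. There, a trip occupies no vertex before it departs or after it finishes. We treat a stopped trip in the same way: it has pulled off the road. Clearly \(\OPT_\infty\le\OPT_r\) for every \(r\).

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.6,>=stealth]
\foreach \p in {1,2,3,4,5}{
  \draw[->,gray] (0,-\p)--(\p,-\p)--(\p,-6);
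  \node[left] at (0,-\p) {\scriptsize \p};
  \node[below] at (\p,-6) {\scriptsize \p};
  \fill (\p,-\p) circle (3pt);}
\draw[->,very thick] (0,-3)--(3,-3)--(3,-6);
\node at (2.5,-7.3) {(i)};
\draw[gray] (11,-5.5) rectangle (18,-1.2);
\foreach \x in {12.5,13.5,14.5,15.5,16.5} \draw[->,gray] (\x,-1.2)--(\x,-5.5);
\draw[->,very thick] (9,-2.3) node[left] {\(s_i\)} --(14.5,-2.3)--(14.5,-5.5);
\draw[->,very thick,dashed] (11,-4.3)--(20,-4.3) node[right] {\(t_i\)};
\node[above left] at (11,-2.3) {\(u_a\)};
\node[left] at (11,-4.3) {\(u_b\)};
\fill (14.5,-4.3) circle (5pt);
\node at (14.5,-7.3) {(ii)};
\end{tikzpicture}
\caption{(i) The half-grid of order 5, with the canonical route of wire 3. (ii) An in-route and an out-route (dashed) must meet; see Proposition~\ref{prop:route}.}\label{fig}
\end{figure}

The following variant of a classical example~\cite{GVY} shows what a stop can do. It is also the basis of our reduction.

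\begin{definition}[Half-grid]
The \emph{half-grid of order \(N\)} has vertices \((p,q)\) for \(1\le q\le p\le N\), \emph{east} arcs \((p,q)\to(p,q+1)\), and \emph{south} arcs \((p,q)\to(p+1,q)\). Each \(p\in[N]\) is called a \emph{wire}. It has \(N\) sources, which form a directed path leading into \((p,1)\), and \(N\) sinks, which form a directed path leading out of \((N,p)\). These are paired into \(N\) demands, so \(k=N^2\). The \emph{canonical route} of wire \(p\) goes east to \((p,p)\) and then south.
\end{definition}

Give all arcs length 1. Any two routes share a vertex \((p,q)\), and a trip without stops keeps the quantity \(\text{time}-(p+q)\) constant inside the grid. The \(k\) trips need different values of this quantity, so the makespan is \(\Omega(k)\). With one stop, all trips can travel east to the diagonal, wait there, and then travel south, in total time \(O(\sqrt k)\). So stops can save a polynomial factor, whatever the available computing power.

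\section{Preliminaries}\label{sec:prelim}
A \emph{string graph} is the intersection graph of a finite family of curves in the plane. We use the following known results.

\begin{theorem}[\cite{FK,Zuc}]\label{thm:zuc}
For every \(\eta>0\), it is NP-hard to approximate the chromatic number of an \(n\)-vertex graph within \(n^{1-\eta}\).
\end{theorem}

An algorithm that tells \(\chi\le n^\eta\) from \(\chi\ge n^{1-\eta}\) would give such an approximation, by answering \(n^{1-\eta}\) or \(n\) accordingly. So no polynomial-time algorithm does this unless P \(=\) NP.

\begin{theorem}[\cite{DRSW}, completing~\cite{Lee}; see also~\cite{FP10,Mat}]\label{thm:sep}
There is a constant \(c\ge1\) such that the vertices of any string graph with \(n\ge2\) vertices and \(m\) edges can be partitioned in polynomial time into \(A,S,B\), where \(|S|\le c\sqrt m\), \(|A|,|B|\le2n/3\), and no edge joins \(A\) to \(B\).
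\end{theorem}

\begin{theorem}[\cite{Karp}; see~\cite{ST}]\label{thm:round}
Suppose each demand has an explicit probability distribution over paths with at most \(D\) vertices. In polynomial time one can choose a path from the support of each distribution, so that the number of chosen paths through each vertex exceeds its expectation by at most \(D\).
\end{theorem}

\begin{theorem}[\cite{ES}]\label{thm:super}
For fixed \(\delta>0\) and \(h\), every sufficiently large graph with \(n\) vertices and at least \(\delta n^2\) edges contains \(\Omega(n^{2h})\) copies of \(K_{h,h}\).
\end{theorem}

We use Menger's theorem in the following form. If a digraph has \(f\) walks from \(X\) to \(Y\), and each vertex lies on at most \(g\) of them, then it has at least \(f/g\) vertex-disjoint paths from \(X\) to \(Y\). They can be found in polynomial time.

Theorem~\ref{thm:sep} lets us pass to dense string graphs, by an argument in the style of~\cite{FP10}.

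\begin{proposition}\label{prop:dense}
There is a constant \(\delta>0\) with the following property. In any string graph on \(n\) vertices, one can find in polynomial time disjoint vertex sets of total size \(\Omega(n/\log^2n)\), with no edges between different sets, such that each set \(U\) is a singleton or spans at least \(\delta|U|^2\) edges.
\end{proposition}
\begin{proof}
Assume \(n\ge2\). Let \(e(U)\) be the number of edges spanned by \(U\), and put \(\rho(U)=e(U)/|U|^2\). Theorem~\ref{thm:sep} gives \(U\) a separator of size at most \(c\sqrt{\rho(U)}\,|U|\). Let \(L=\lceil\log_{3/2}n\rceil\), \(\rho_0=(2cL)^{-2}\) and \(\delta=(12c)^{-2}\).

Start with the whole vertex set. While some set \(U\) has \(|U|\ge2\) and \(\rho(U)<\rho_0\), delete its separator and replace it by the two sides. There are at most \(L\) levels, and each deletes at most \(n/2L\) vertices. So at least \(n/2\) vertices remain.

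Now take a remaining set \(U_0\) with \(|U_0|\ge 2\), and put \(U=U_0\). While \(\rho(U)<\delta\), partition \(U\) into \(A,S,B\), and replace \(U\) by whichever of \(A\cup S\) and \(B\cup S\) has more edges per vertex. Write \(\sigma=|S|/|U|\le c\sqrt{\rho(U)}\le1/12\). One step divides \(e(U)/|U|\) by at most \(1+\sigma\), and multiplies \(|U|\) by at most \(3/4\). Hence it multiplies \(\rho(U)\) by at least \(16/13\). The values of \(\sigma\) therefore sum to at most \(\frac1{12}\sum_{j\ge0}(13/16)^{j/2}<1\). At the end, \(\rho(U)\ge\delta\) and \(|U|\ge e(U)/|U|\ge\rho_0|U_0|/3\).
\end{proof}

\section{Hardness of approximation}\label{sec:hard}
\begin{theorem}\label{thm:hard}
For every \(\epsilon>0\), unless P \(=\) NP, no polynomial-time algorithm approximates min-sum or min-max TDW without stops within \(k^{1/4-\epsilon}\). This holds even on planar DAGs with maximum degree three and arc lengths in \(\{1,2,3\}\).
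\end{theorem}
\begin{proof}
Fix an integer \(t\ge1\) and \(\eta\in(0,1/4)\) with \(t(1-4\eta)/(4t+2)>1/4-\epsilon\). Let \(H\) be a graph on \([n]\), with \(n\) large.

\textbf{Construction}: Let \(m=n^{t+1}\) and \(N=n^tm\). Take the half-grid of order \(N\), so that \(k=n^{4t+2}\). Label the wires by the words of \([n]^t\) in lexicographic order, with \(m\) consecutive wires per word. Two wires \emph{conflict} if their words differ, and the letters at the first position where they differ are adjacent in \(H\). Put \(\sigma(p,q)=0\) if \(p\) and \(q\) conflict, and \(\sigma(p,q)=1\) otherwise.

The east arc leaving \((p,q)\) has length \(3+\sigma(p,q+1)-\sigma(p,q)\). A south arc has length 3, unless it leaves a diagonal vertex \((p,p)\), in which case it has length 2. The arc from \((N,p)\) to the first sink has length 2, and all remaining arcs have length 1.

To get the claimed degrees and lengths, replace each grid vertex by an arc of length 1, whose tail receives the old in-arcs and whose head emits the old out-arcs. Shorten these out-arcs by 1. This preserves planarity, travel times and collisions, so we analyze the graph before splitting.

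A trip of wire \(p\) stays in rows \(\ge p\) and columns \(\le p\). Hence it either follows the canonical route or avoids the diagonal. A canonical trip has a \emph{base time} \(\theta\): it is at \((p,q)\) at time \(\theta+3(p+q)+\sigma(p,q)\) for \(q\le p\), and at \((p',p)\) at time \(\theta+3(p'+p)\) for \(p'>p\). Canonical trips of the same wire collide exactly when their base times agree. Canonical trips of wires \(p>q\), with base times \(\theta_p\) and \(\theta_q\), collide exactly when
\begin{equation}\label{eq:collide}
\theta_p+\sigma(p,q)=\theta_q .
\end{equation}

\textbf{Small chromatic number}: Suppose \(H\) has a proper coloring with \(\chi\le n^\eta\) colors. Coloring words letter by letter gives each wire a color \(\gamma\in\{0,\dots,\chi^t-1\}\), and conflicting wires get different colors. Route all trips canonically. Give the trips of a wire of color \(\gamma\) the base times \(N+2(\gamma N+j)\) for \(0\le j<N\). All departure times are nonnegative. Equation~\eqref{eq:collide} fails by parity when \(\sigma(p,q)=1\), and by the coloring when \(\sigma(p,q)=0\). Every trip finishes by time \(12n^{\eta t}N\).

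\textbf{Few trips avoid the diagonal}: Fix any schedule and a time \(\tau\). We claim that at most \(5m(\tau+7N)\) non-canonical trips finish by time \(\tau\). In this step we consider only those trips.

Partition the grid into \emph{blocks}. For each word \(u\) of length less than \(t\) and letters \(a>b\), one block is the rectangle whose rows have prefix \(ua\) and whose columns have prefix \(ub\). For each word of length \(t\), one block is the triangle whose rows and columns carry that word. There are at most \(n^{t+1}/2+n^t\le m\) blocks, and \(\sigma\) is constant on each.

A \emph{gate} of a block consists of all its arcs into one other block, or of all its arcs into sinks. The adjacency graph of the blocks is planar, so there are at most \(3m+m=4m\) gates in total. Order the arcs entering a block from southwest to northeast, and likewise the arcs leaving it. A gate between two blocks is an interval in both orders, and the two orders agree on it.

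The \emph{phase} of a trip at \((p,q)\) is the current time minus \(3(p+q)\). It takes at most \(\tau+7N\) values. Since our trips avoid the diagonal, the phase is constant within a block. Across a gate, it changes by an amount that depends only on the gate.

A \emph{cell} is a pair consisting of a block and a phase. The trips that use a cell follow vertex-disjoint paths across its block. So they are linearly ordered from southwest to northeast, in the same way on entry and on exit. Call two of them \emph{neighbors} in the cell if they are consecutive in this order. Neighbors that leave through the same gate into another block are neighbors in the next cell, in the same order. Indeed, a trip between them there must have used the same gate with the same phase, and so was already between them.

The trips that enter the grid in a given cell form an interval of its order. Pair each of them, except the last, with the next one to the northeast. In such a pair, the southwestern trip belongs to the larger wire. The two cannot remain neighbors all the way into the sinks, because there the southwestern trip belongs to the smaller wire. So in some cell they are neighbors and leave through different gates. In any cell, the number of neighboring pairs that do this is at most the number of gates of its block. Hence each phase accounts for at most \(4m\) pairs and at most \(m\) last trips. This proves the claim.

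\textbf{Large chromatic number}: Suppose \(\chi(H)\ge n^{1-\eta}\). Put \(\alpha=2n^\eta\), and repeatedly delete independent sets of size greater than \(\alpha\). At most \(n^{1-\eta}/2\) sets are deleted. The remaining vertex set \(U\) still needs \(n^{1-\eta}/2\) colors, so \(|U|\ge n^{1-\eta}/2\), and it has no independent set larger than \(\alpha\). Consider the \(K=|U|^tmN=\Omega(kn^{-\eta t})\) trips whose words lie in \(U^t\).

By~\eqref{eq:collide}, canonical trips with the same base time belong to distinct, pairwise non-conflicting wires. The first letters of their words form an independent set, and by induction on \(t\) there are at most \(\alpha^t\) such words. Trips that finish by time \(\tau\) have at most \(\tau+7N\) possible base times. Together with the claim, at most \((\alpha^t+5)\,m\,(\tau+7N)\) of our \(K\) trips finish by time \(\tau\). So half of them finish at time
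\[
\Omega\big(|U|^tN/\alpha^t\big)=\Omega\big(n^{t(1-2\eta)}N\big).
\]
The min-max cost is at least this large, and the min-sum cost is \(\Omega(kn^{t(1-3\eta)}N)\).

For both objectives, the two cases differ by a factor \(\Omega(n^{t(1-4\eta)})\). This exceeds \(k^{1/4-\epsilon}\) for large \(n\), so the result follows from Theorem~\ref{thm:zuc}.
\end{proof}

\section{Rerouting curves}\label{sec:curves}
This section contains the main idea behind the algorithm. It involves neither lengths nor time. We work on the sphere.

\begin{definition}[Arrangements]
An \emph{arrangement} is a finite family of simple directed polygonal curves such that two curves meet only in finitely many proper crossings, no three share a point, and no endpoint lies on another curve. We view it as a plane digraph whose vertices are the crossings and endpoints. It is \emph{taut} if no two curves have two crossings that appear in the same order on both. A \emph{linkage} is a family of pairwise vertex-disjoint directed paths in this digraph.
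\end{definition}

A set \(I\) of curves is \emph{routed in \(f\) linkages} if each \(i\in I\) has a walk \(L_i^1L_i^2\cdots L_i^f\) from the start of curve \(i\) to its end, such that \(\{L_i^j:i\in I\}\) is a linkage for each \(j\in[f]\). Paths consisting of a single vertex are allowed.

\begin{theorem}\label{thm:curves}
In a taut arrangement of \(n\) curves, \(\Omega(n/\log^3n)\) curves can be routed in four linkages. If no two curves cross twice, they can be routed in two linkages. The routing can be found in polynomial time.
\end{theorem}

By Proposition~\ref{prop:dense}, it will be enough to treat arrangements in which a constant fraction of all pairs cross. We show that such an arrangement contains a large grid-like structure, and then route through it.

\subsection{Finding a crossbar}
A \emph{rectangle} is a closed topological disk whose boundary is divided into four sides, called top, right, bottom and left in cyclic order.

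\begin{definition}[Crossbars]
A \emph{crossbar of order \(m\)} consists of a rectangle \(R\), \(m\) \emph{columns} and \(m\) \emph{rows}.
\begin{itemize}
\item The columns are disjoint directed paths of the arrangement. They run inside \(R\) from top to bottom and avoid the left and right sides. (They may begin and end in the interior of an arc.)
\item The rows are curves \(P_1,\dots,P_m\) of the arrangement. Each is split into a \emph{prefix}, a \emph{middle} and a \emph{suffix}, \(P_i=P_i^-P_i^0P_i^+\). The middle runs from a vertex \(u_i\) interior to the left side to a vertex \(v_i\) interior to the right side, and otherwise lies in the interior of \(R\). No other row contains \(u_i\) or \(v_i\).
\end{itemize}
The crossbar is \emph{clean} if each row meets \(R\) only in its middle.
\end{definition}

\begin{proposition}\label{prop:crossbar}
Fix \(\delta>0\). In a taut arrangement with sufficiently many curves \(n\) and at least \(\delta n^2\) crossing pairs, one can find a crossbar of order \(\Omega(n)\) in polynomial time. If no two curves cross twice, it is clean.
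\end{proposition}
\begin{proof}
For each pair of curves that cross, designate one of their crossings. We show that every large enough complete bipartite pattern of crossings contains a rectangle with one row and one column. We then count such patterns.

\textbf{Ordering a biclique}: Put \(s=39\), \(q=s^2\), \(r=sq\) and \(h=r\cdot(r\cdot r!)!\). Take a copy of \(K_{h,h}\) in the intersection graph, with sides \(X\) and \(Y\), and keep only \(r\cdot r!\) curves of \(X\). The designated crossings along a curve of \(Y\) define an ordering of these curves. By pigeonhole, some \(r\) curves of \(Y\) define the same ordering. In turn, some \(r\) of the kept curves of \(X\) define the same ordering of those \(r\) curves. We obtain \(x_1,\dots,x_r\) and \(y_1,\dots,y_r\) such that the designated crossings appear in increasing order of index along each of them.

\textbf{Disjoint pieces}: Divide \(x_1,\dots,x_r\) into \(q\) consecutive batches of \(s\) curves, and do the same for \(y_1,\dots,y_r\). The first and last curves of a batch are its \emph{guards}. Let \(y[j]\) be the part of \(y\) between its designated crossings with the guards of the \(j\)th batch of \(x\)'s. Define \(x[i]\) symmetrically.

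For \(y\ne y'\), the pieces \(y[j]\) and \(y'[j]\) meet for at most one \(j\). Otherwise \(y\) and \(y'\) would have two crossings in the same order. The same holds for the \(x\)'s. Call \((i,j)\) \emph{spoiled} if \(y[j]\) meets \(y'[j]\) for two curves \(y,y'\) of batch \(i\), or \(x[i]\) meets \(x'[i]\) for two curves \(x,x'\) of batch \(j\). At most \(2q\binom s2<q^2\) pairs are spoiled, so some \((i,j)\) is not. Using only curves that are not guards, we get three disjoint pieces \(y[j]\) and 37 disjoint pieces \(x[i]\). Each of the three meets each of the 37.

\textbf{A rectangle}: Follow one piece \(x[i]\) until it has met all three pieces \(y[j]\). Let \(\beta\) be the piece just reached. Of the other two, let \(\alpha\) be the one whose most recent visit is earlier, and let \(\gamma\) be the remaining one. The \emph{segment} of \(x[i]\) runs from this most recent visit to \(\alpha\) to the first visit to \(\beta\). It meets \(\gamma\), and its interior avoids \(\alpha\cup\beta\). There are six possibilities for \((\alpha,\beta,\gamma)\), so seven of the 37 pieces give the same one.

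Remove thin open neighborhoods of \(\alpha\) and \(\beta\) from the sphere, and trim the segments accordingly. What remains is a closed annulus, which the seven segments cut into seven sectors. The piece \(\gamma\) lies in the interior of the annulus and meets all seven segments. Lift \(\gamma\) to the universal cover, which is an infinite strip. The lift meets seven consecutive lifted segments \(Z_1,\dots,Z_7\).

For \(l=1,3,5\), the region between \(Z_l\) and \(Z_{l+2}\) projects to a rectangle made of two sectors. Its top borders the neighborhood of \(\alpha\), and its bottom borders that of \(\beta\). The segment \(Z_{l+1}\) crosses it from top to bottom. A subpath of \(\gamma\) crosses it from one of the other two sides, which we call the left, to the opposite side. The three rectangles have disjoint interiors, so one of them contains neither endpoint of the curve carrying \(\gamma\). Keep that rectangle.

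\textbf{Counting}: The rectangle is determined by eight curves and two binary choices. The curves are the four guards, the two carrying \(\alpha\) and \(\beta\), and the two carrying the left and right sides. The choices are which of two parts of the annulus to take, and which side is the left. So it belongs to a list of at most \(4n^8\) candidates, which we can enumerate.

For a candidate \(R\), consider the curves other than its eight defining ones. Call such a curve \emph{vertical} if it has a subpath in \(R\) from top to bottom that avoids the other two sides. Call it \emph{horizontal} if its endpoints are outside \(R\), and it has a subpath that crosses the interior of \(R\) from left to right and avoids the corners. We have shown that every copy of \(K_{h,h}\) contains the ten curves of some triple (candidate, vertical curve, horizontal curve). Ten given curves lie in \(O(n^{2h-10})\) copies, so Theorem~\ref{thm:super} gives \(\Omega(n^{10})\) triples. Hence some candidate \(R\) has \(\Omega(n)\) vertical and \(\Omega(n)\) horizontal curves.

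Take the horizontal curves as rows. The left and right sides lie on defining curves, so no other row passes through \(u_i\) or \(v_i\). Each point lies on at most two vertical curves, so Menger's theorem gives \(\Omega(n)\) disjoint columns.

\textbf{Cleanliness}: Suppose no two curves cross twice. A row \(P_i\) then meets the left and right sides only at \(u_i\) and \(v_i\). Its endpoints are outside \(R\), so any visit to \(R\) other than the middle enters and leaves through the top or the bottom. Such a visit cannot join the top to the bottom, since \(P_i\) would cross its own middle. If it enters and leaves through the top, then \(P_i\) passes twice through the thin neighborhood of \(\alpha\), and so crosses \(\alpha\) twice. The bottom is symmetric. Hence there is no such visit.
\end{proof}

\subsection{Routing through a crossbar}
The columns only let us move downward. The next proof gets around this with a dichotomy. If many upper rows meet lower rows, these meetings supply the upward moves. If few do, the upper and lower rows can be treated separately.

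\begin{proposition}\label{prop:route}
Given a crossbar of order \(m\), one can route \(\Omega(m/\log m)\) of its rows in four linkages in polynomial time. If the crossbar is clean, two linkages suffice.
\end{proposition}
\begin{proof}
Number the rows so that \(u_1,\dots,u_m\) appear from top to bottom. Write \(s_i\) and \(t_i\) for the endpoints of \(P_i\). Two rows \emph{clash} if their prefixes meet, their middles meet, or their suffixes meet.

\textbf{Groups}: Let \(\theta=1/(4\lceil\log m\rceil)\). Process sets \(J\) of rows recursively, starting with \([m]\). A singleton becomes a \emph{group}. Split any larger set into its upper half \(J_1\) and its lower half \(J_2\), and find a maximal matching of clashing pairs between them. If the matching has at least \(\theta|J|\) pairs, \(J\) becomes a group. Otherwise, delete the matched rows and recurse on what is left of \(J_1\) and of \(J_2\).

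There are at most \(\lceil\log m\rceil\) levels of splitting, and each deletes at most \(2\theta m\) rows. So the groups contain at least \(m/2\) rows. By maximality of the matchings, rows in different groups do not clash. Each group is consecutive among the surviving rows.

The middles of different groups are therefore disjoint, and are stacked from top to bottom. For a group \(J\), take the region between the highest and the lowest undirected left--right path in the union of its middles, and thicken it slightly. This gives pairwise disjoint rectangles \(R_J\subseteq R\), whose left and right sides lie on those of \(R\). The middles of \(J\) lie in \(R_J\) and avoid its top and bottom. Every column has a subpath that crosses \(R_J\) from top to bottom; fix one, and call it a \emph{column of \(R_J\)}.

\textbf{Two networks}: Fix a group \(J\) that is not a singleton. We define two auxiliary digraphs, each made of two disjoint layers.
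\begin{itemize}
\item In the \emph{in-network}, the first layer is a copy of the union of the prefixes of \(J\). The second is a copy of the union of the middles of \(J\) and the columns of \(R_J\). An arc joins the first copy of \(u_a\) to the second, for each \(a\in J_1\) only. An \emph{in-route} for \(i\) goes from \(s_i\) in the first layer to the bottom of \(R_J\) in the second.
\item In the \emph{out-network}, the first layer is a copy of the union of the middles of \(J\), and the second is a copy of the union of its suffixes. An arc joins the first copy of \(v_j\) to the second, for each \(j\in J\). An \emph{out-route} for \(i\) goes from some \(u_b\) with \(b\in J_2\) in the first layer to \(t_i\) in the second.
\end{itemize}
The second layer of an in-route runs in \(R_J\) from some \(u_a\) to the bottom. The first layer of an out-route runs in \(R_J\) from some \(u_b\) to the right side. Since \(u_a\) is above \(u_b\), \emph{these two parts always meet}; see Figure~\ref{fig}(ii).

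Give each \(a\in J_1\) its own column of \(R_J\). Then \(a\) has a \emph{standard} in-route, which follows \(P_a^-\), then \(P_a^0\) until it meets this column, and then the column. Each \(b\in J_2\) has the standard out-route \(P_b^0P_b^+\). Now consider a matched pair \(a\in J_1\), \(b\in J_2\).
\begin{itemize}
\item If their prefixes meet, then \(b\) also has an in-route. It follows \(P_b^-\) until it meets \(P_a^-\), and continues along the standard in-route of \(a\).
\item If their middles or suffixes meet, then \(a\) also has an out-route. It follows the standard out-route of \(b\) until the meeting, and continues along \(P_a\).
\end{itemize}
So one row from each pair has routes of both kinds. Let \(F\) be the set of these rows, so that \(|F|\ge\theta|J|\). Each route uses only the rows and the column of its own pair. Hence each vertex of either network lies on at most three of these routes.

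By Menger's theorem, some set \(F'\subseteq F\) with \(|F'|\ge|F|/3\) has disjoint in-routes. By a second application, some \(F''\subseteq F'\) with \(|F''|\ge|F'|/3\) has disjoint out-routes.

\textbf{The linkages}: For \(i\in F''\), let \(z_i\) be a vertex at which the second layer of its in-route meets the first layer of its out-route. Let \(L_i^1\) be the first layer of the in-route, and \(L_i^2\) its second layer up to \(z_i\). Let \(L_i^3\) be the first layer of the out-route from \(z_i\) on, and \(L_i^4\) its second layer. For a singleton group \(\{i\}\), use the four paths \(P_i^-,P_i^0,(v_i),P_i^+\).

Within a group, each of the four families is a linkage. Across groups, the paths \(L_i^1\) lie in prefixes that do not meet, the paths \(L_i^4\) lie in suffixes that do not meet, and the paths \(L_i^2\) and \(L_i^3\) lie in the disjoint rectangles \(R_J\). So we have routed at least \(\theta m/18\) rows in four linkages.

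If the crossbar is clean, \(L_i^1\) meets \(R\) only in its last vertex, and \(L_i^4\) only in its first. Then \(\{L_i^1L_i^2\}\) and \(\{L_i^3L_i^4\}\) are both linkages.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
Apply Proposition~\ref{prop:dense} to the intersection graph of the curves. Curves in different sets are disjoint, so we may treat each set \(U\) as an arrangement of its own. If \(|U|\) is below a suitable constant, route one of its curves along itself. Otherwise, Propositions~\ref{prop:crossbar} and~\ref{prop:route} route \(\Omega(|U|/\log n)\) of its curves. Summing over the sets gives \(\Omega(n/\log^3n)\).
\end{proof}

\section{Approximation algorithm}\label{sec:alg}
\subsection{Algorithm}
Algorithm~\ref{alg} first chooses paths of low congestion and length. It then repeatedly draws them as curves, reroutes some of them in a few linkages, and sends the corresponding trips along one linkage at a time.

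\begin{algorithm}[h]
\caption{Rerouting into linkages, with priority to smaller time scales.}\label{alg}
\begin{algorithmic}[1]
\State Give each demand \(i\) a time scale \(T_i\) and a path (Proposition~\ref{prop:paths}).
\For{each time scale \(T\), in increasing order}
\While{some demand with \(T_i=T\) is unserved}
\State Draw the paths of these demands as a taut arrangement (Proposition~\ref{prop:draw}).
\State Route a set \(I\) of them in \(f\) linkages (Theorem~\ref{thm:curves}); \(f=2\) if \(G\) is a DAG, else \(f=4\).
\State Keep the \(\lceil|I|/2\rceil\) demands of \(I\) whose new walks are shortest.
\For{\(j\in[f]\)}
\State After all earlier traffic ends, schedule their \(j\)th paths (Proposition~\ref{prop:schedule}).
\EndFor
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For min-sum and for min-max TDW on planar digraphs, Algorithm~\ref{alg} runs in polynomial time and returns a schedule of cost \(O(\log^{10}k)\cdot\OPT_\infty\). Each trip stops at most seven times. If \(G\) is a planar DAG, each trip stops at most once.
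\end{theorem}

\subsection{Choosing and drawing paths}
The first step is a standard filtering argument, following~\cite{ST}.

\begin{proposition}\label{prop:paths}
In polynomial time one can give each demand \(i\) a power of two \(T_i\) and an \(s_i\)--\(t_i\) path of length at most \(2T_i\), such that:
\begin{itemize}
\item for each \(T\), every vertex lies on at most \(19T\) paths with \(T_i=T\);
\item \(\sum_iT_i\) (for min-sum) or \(\max_iT_i\) (for min-max) is at most \(8\,\OPT_\infty\).
\end{itemize}
\end{proposition}
\begin{proof}
Running the trips one at a time shows that, in an optimal schedule, all trips finish by time \(k^2(1+\sum_e\lambda(e))\). Let \(T\) range over the powers of two up to twice this bound. Consider the linear program with an \(s_i\)--\(t_i\) flow \(\phi_{i,T}\) of value \(x_{i,T}\ge0\) for each \(i\) and \(T\), subject to
\[
\sum_Tx_{i,T}=1,\qquad \sum_e\lambda(e)\phi_{i,T}(e)\le Tx_{i,T},\qquad \sum_i\phi_{i,T}(v)\le2T\quad(v\in V).
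\]
Here \(\phi_{i,T}(v)\) is the amount of flow that visits \(v\). We minimize the sum or the maximum of the quantities \(\tau_i=\sum_TTx_{i,T}\).

Take an optimal schedule with unlimited stops. If trip \(i\) finishes in \((T/2,T]\), put one unit of \(\phi_{i,T}\) on a path contained in its walk. At most \(T+1\) trips can visit a vertex during \([0,T]\), so this is feasible. Hence the optimum of the program is at most \(2\,\OPT_\infty\).

Given an optimal solution, let \(T_i<4\tau_i\) be the least power of two that is at least \(2\tau_i\). By Markov's inequality, the flows \(\phi_{i,T}\) with \(T\le T_i\) have total value at least \(1/2\). Decompose them into paths, discarding cycles. The average path length is at most \(T_i\), so paths of length at most \(2T_i\) carry at least \(1/4\). Normalize these to a probability distribution.

For the demands with \(T_i=T\), the expected number of paths through a vertex is at most \(4\sum_{T'\le T}2T'\le16T\). Each path has at most \(2T+1\) vertices. Apply Theorem~\ref{thm:round} to each \(T\) separately.
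\end{proof}

Fix a plane embedding of \(G\). Thicken each vertex \(v\) to a disk \(D_v\), and each arc to a band. A \emph{drawing} of some \(s_i\)--\(t_i\) paths is an arrangement inside the disks and bands, with one curve from \(D_{s_i}\) to \(D_{t_i}\) for each path. The curves run along the bands in the direction of the arcs, as pairwise disjoint \emph{strands}. We require that no band has more strands than there are given paths using its arc. Individual curves need not follow their own paths.

Every path in the arrangement \emph{projects} to a walk in \(G\), namely the sequence of disks that it visits.

\begin{proposition}\label{prop:draw}
Any family of paths in \(G\) has a taut drawing, which can be found in polynomial time. If \(G\) is a DAG, no two of its curves cross twice.
\end{proposition}
\begin{proof}
Give each path its own strand in each band that it uses. Give it private endpoints on the boundaries of its first and last disks. Inside each disk, draw every passage of a curve as a straight chord, in general position.

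Now repeat the following operations while possible. If a curve crosses itself, delete the loop. If two curves have two crossings in the same order, exchange their parts between these crossings, and pull them apart at the two points where they now touch. After each operation, straighten all passages into chords again.

Each operation keeps the endpoints of every curve, adds no strand, and reduces the number of crossings. Straightening does not increase this number, because two passages whose chords cross must already have crossed. So the process ends after polynomially many steps, in a taut arrangement.

In a DAG, each curve visits each disk at most once, so two curves cross at most once per disk. Crossings in two different disks would appear in the same order on both curves.
\end{proof}

\subsection{Scheduling a linkage}
The paths of a linkage are disjoint in the plane, but their projections may share vertices of \(G\). The next proposition shows that this kind of contact is harmless.

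\begin{proposition}\label{prop:schedule}
Take a linkage of at most \(k\) paths in a drawing. Suppose that their projections have length at most \(D\), and that each vertex of \(G\) lies on at most \(C\) of them. In polynomial time one can schedule, without collisions, one trip from the first to the last vertex of each projection, within time \(O((C+D)\log^3k)\). Each trip stops at most once, and does not stop at all if \(G\) is a DAG.
\end{proposition}
\begin{proof}
For a subfamily \(U\), let \(e(U)\) be the number of pairs whose projections share a vertex. Let \(C_U\) be the largest number of its projections through one vertex. We first show that
\begin{equation}\label{eq:touch}
e(U)\le9\,C_U|U|,
\end{equation}
using the sampling method of Clarkson and Shor~\cite{CS}. We may assume \(C_U\ge2\). For each of the \(e(U)\) pairs, fix a shared vertex \(v\). Sample each path with probability \(p=1/C_U\). Keep a pair if its two paths are the only sampled ones that meet \(D_v\). The two paths of a kept pair can be joined inside \(D_v\), and different kept pairs use different disks. Since the paths are disjoint, the kept pairs form a planar graph on the sample. Taking expectations gives \(p^2(1-p)^{C_U-2}e(U)\le3p|U|\). As \((1-p)^{C_U-2}\ge1/3\), this proves~\eqref{eq:touch}.

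The intersection graph of the projections is a string graph, because \(G\) is planar. Apply Proposition~\ref{prop:dense} to it. By~\eqref{eq:touch}, each resulting set \(U\) has a vertex \(z\) that lies on at least \(\delta|U|/9\), and at most \(C\), of its projections. We now serve those trips. Different sets use disjoint vertices, so they can be served simultaneously.

Within the union of the projections through \(z\), take a shortest-path tree into \(z\) and a shortest-path tree out of \(z\). The \(j\)th trip follows the first tree so as to reach \(z\) at time \(D+j\). Two trips that collided on the way would reach \(z\) together, so there is no collision. The \(j\)th trip then waits, and leaves along the second tree at time \(D+C+j\), when all inward traffic has ended. Again no two trips collide, since they leave \(z\) at different times. If \(G\) is a DAG, the two trees share only \(z\), so each trip can continue through \(z\) without stopping.

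This takes time \(O(C+D)\) and serves an \(\Omega(1/\log^2k)\) fraction of the trips. After \(O(\log^3k)\) repetitions, all trips are served.
\end{proof}

\subsection{Analysis on planar DAGs and planar digraphs}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Consider an iteration of the while loop at time scale \(T\), with \(n\) unserved demands. Theorem~\ref{thm:curves} gives \(|I|\ge n/\Lambda\), where \(\Lambda=O(\log^3k)\). By Proposition~\ref{prop:draw}, two linkages suffice when \(G\) is a DAG.

Give each strand the length of its arc. The strands have total length at most \(2Tn\), and each linkage uses each strand at most once. So the new walks have total length at most \(8Tn\), and each walk that we keep has length at most \(16\Lambda T\).

A path that uses no strand projects to a single vertex, and we skip it. Each disk has at most \(38T\) strand ends on its boundary, so it meets at most \(38T\) of the other paths of any one linkage. By Proposition~\ref{prop:schedule}, the iteration therefore adds \(O(\Lambda T\log^3k)\) to the length of the schedule.

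Each iteration serves at least a \(1/(2\Lambda)\) fraction of the unserved demands of scale \(T\). So there are \(O(\Lambda\log k)\) iterations, and scale \(T\) takes time \(O(T\log^{10}k)\) in all. The scales are powers of two and are served in increasing order. Hence trip \(i\) finishes by time \(O(T_i\log^{10}k)\), and Proposition~\ref{prop:paths} gives the bound on the cost.

Different linkages are scheduled in disjoint time intervals, so there are no collisions. In a DAG, a trip has one leg for each of two linkages, and stops at most once. In general, it has at most two legs for each of four linkages, and stops at most seven times. Every step takes polynomial time.
\end{proof}

\begin{remark}
Since \(\OPT_\infty\le\OPT_r\), Algorithm~\ref{alg} is an \(O(\log^{10}k)\)-approximation for TDW with \(r\) stops, for every \(r\ge1\) on planar DAGs and every \(r\ge7\) on planar digraphs. The constants in Proposition~\ref{prop:crossbar} are absolute but very large, so the algorithm is not meant to be practical.
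\end{remark}

\section{Conclusions}\label{sec:concl}
On planar DAGs, Time Disjoint Walks is hard to approximate within a polynomial factor, and its optimum can be polynomially worse than the optimum with waiting. A single stop per trip reduces both gaps to polylogarithmic factors. Seven stops per trip do the same on every planar digraph.

We have not shown that one stop is enough on planar digraphs with cycles. Cycles cost us extra stops in two places: the crossbar need not be clean, and the two trees in Proposition~\ref{prop:schedule} may intersect. We also do not know whether the exponent \(1/4\) in Theorem~\ref{thm:hard} is best possible for planar DAGs, or whether a constant number of stops permits a constant approximation ratio. Finally, real road networks have overpasses, so it would be useful to extend Theorem~\ref{thm:alg} to larger classes of digraphs, such as those that exclude a fixed minor.

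\end{document}
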